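\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\epsilon}
\newcommand{\ph}{\varphi}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\id}{id}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{The Sample Complexity of Regions of Attraction\\ in Learning with Decision-Dependent Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a deployed model shifts its own training data, repeated gradient descent can have several attractors, or echo chambers, and the initialization decides which one is reached. We determine how many samples are needed to find their regions of attraction when the distribution shift is unknown. Suppose the model has $d\ge2$ parameters and the mean gradient has smoothness $s\ge1$, with no convexity and no smallness condition on the shift. For Morse--Smale dynamics without cycles, locating all the regions to accuracy $\eta$ takes $\eta^{-2-(d-2)/s}$ samples, up to logarithmic factors. If the deployments are fixed in advance it takes $\eta^{-2-d/s}$, as many as learning the entire vector field. Adaptive deployment therefore removes exactly two dimensions. For structurally stable dynamics with cycles or chaos, the optimal exponent is $2+\alpha/s$ whenever the boundary between the regions has dimension $\alpha<d-1$ transverse to the flow. In the plane, the parametric rate $\eta^{-2}$ is attained, up to logarithms, on an open and dense set of problems. One algorithm achieves all of the adaptive rates. It uses no Lyapunov function, and with high probability it never assigns an initialization to the wrong region, whatever the dynamics.
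\end{abstract}

\section{INTRODUCTION}

A model that informs decisions about people changes the data it will later be trained on. Retraining then forms a feedback loop, and this loop may have several long-run outcomes. A lender that starts out pessimistic may end up confirming its pessimism, while the same procedure started elsewhere would have settled on a better policy. Which starting points lead to which outcome, and how much data does it take to find out?

We work in the performative prediction framework of \citet{Perdomo20}. A decision $x\in\R^d$ induces a data distribution $\cD(x)$, and a data point $z$ incurs the loss $\ell(z,x)$. Repeated gradient descent (RGD) deploys $x_k$, observes $Z_k\sim\cD(x_k)$, and sets
\begin{equation}\label{eq:rgd}
x_{k+1}=x_k-\tau\nabla_x\ell(Z_k,x_k).
\end{equation}
As the step size $\tau$ tends to zero, the iterates follow the flow
\begin{equation}\label{eq:flow}
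\dot x=f(x):=-\E_{Z\sim\cD(x)}[\nabla_x\ell(Z,x)].
\end{equation}
\citet{Dong23} asked which echo chamber this flow selects from a given initialization. They obtained inner approximations of the regions of attraction by using the performative risk as a Lyapunov function. They also pointed out that their conditions are hard to check, and asked what can be verified with limited information about $\cD(\cdot)$.

We answer this for a learner who knows a smoothness bound on $f$ and a trapping neighborhood of each outcome, and who otherwise sees $\cD(\cdot)$ only through samples. The goal is to recover the regions of attraction in full, apart from a layer of width $\eta$ around their boundary.

Informally, our results are the following. Theorem~\ref{th:alg} gives an algorithm whose labels are correct with high probability on every smooth problem. Theorem~\ref{th:main}, the main result, determines the minimax sample complexity in a neighborhood of any Morse--Smale flow that has no cycles and at least two sinks. This covers the generic case of the nearly gradient flows that motivated \citet{Dong23}, as well as flows far from any gradient. Up to logarithms,
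\[
n_{\rm adaptive}(\eta)\asymp\eta^{-2-(d-2)/s},
\qquad
n_{\rm nonadaptive}(\eta)\asymp\eta^{-2-d/s}.
\]
Under the usual sensitivity assumption alone, $s=1$ and these rates are $\eta^{-d}$ and $\eta^{-d-2}$. Theorem~\ref{th:fractal} finds the optimal exponent for structurally stable flows whose regions may have fractal boundaries.

The two saved dimensions have different sources. One is saved because the learner needs high accuracy only near the boundary. The other is saved because the boundary is a union of trajectories, and noise averages out along a trajectory: an arc of unit duration costs $\eta^{-2}$ samples, the same as one value of $f$. Two difficulties stand between this picture and a proof. The boundary is generally not a manifold, since its sheets accumulate on one another at saddles and sources. We count its trajectories by viewing them as points in a space of bounded sequences. Also, a local change to $f$ usually moves the boundary globally. For the lower bounds, we construct changes whose effect on the regions is known exactly.

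Section~\ref{sec:background} reviews earlier work. Section~\ref{sec:model} states the problem and gives examples. Section~\ref{sec:alg} analyzes the algorithm, Section~\ref{sec:rates} establishes the rates, and Section~\ref{sec:closing} concludes. The longer proofs are in the appendices.

\section{BACKGROUND}\label{sec:background}

Most finite-sample results in performative prediction concern finding one model. \citet{Perdomo20}, \citet{Mendler20} and \citet{Drusvyatskiy23} treat weak feedback, where the stable point is unique. \citet{Jagadeesan22} explore the distribution map to find a performative optimum. For stronger feedback, \citet{Anagnostides26} show that stable points are hard to compute, and \citet{Farina26} obtain stable mixtures from no-regret learning. Regions of attraction were taken up by \citet{Dong23}, without a sampling model.

In control theory, \citet{Berkenkamp16} enlarge a certified sublevel set of a given Lyapunov function using Gaussian processes. \citet{Tacchi25} and \citet{Khattabi25} approximate regions of attraction from exact evaluations of a Lipschitz vector field. \citet{Liu26} prove minimax bounds for a different problem, the estimation of a finite-time reachable set from independent endpoints. We are not aware of earlier matching bounds for recovering regions of attraction from noisy samples.

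Three statistical results are closest to ours. First, \citet{Chen17} bound the error in the basin boundaries of a gradient flow by the uniform error in the estimated gradient. Such plug-in bounds require about $\eta^{-2-d/s}$ samples, the cost of estimating the field \citep{Stone82}. Second, active learning of a smooth classification boundary with a linear margin takes about $\eta^{-2-(d-1)/s}$ samples \citep{Castro08}. Third, \citet{Koltchinskii07} showed that averaging along a trajectory saves one dimension in estimating a single integral curve over a finite time. Our upper bound combines the savings in the last two works, for a set defined by the behavior of the flow over infinite time.

The labeling step of our algorithm is a standard combination of subdivision and graph search \citep{Dellnitz97,Kalies05}. We use the Lipschitz shadowing theorems in \citet{Pilyugin97,Pilyugin99} and a linearization argument from \citet{Pilyugin10}. The testing arguments are those of Le Cam and Assouad \citep{Tsybakov09}. The idea that the dimension of a basin boundary measures the difficulty of predicting the final state is due to \citet{Grebogi83}, who considered known dynamics and uncertain initial conditions.

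\section{FLOWS, SAMPLES, AND ECHO CHAMBERS}\label{sec:model}

Let $X$ be the closed unit ball in $\R^d$, with $d\ge2$. The \textbf{echo chambers} are known nonempty open sets $A_1,\dots,A_M$, $M\ge2$, with $C^1$ boundaries and disjoint closures in the interior of $X$. They may be small neighborhoods of stable points, and they do not depend on the accuracy $\eta$.

Fix $s\ge1$ and $L\ge1$, and let $\underline s=\lceil s\rceil-1$. The H\"older norm $\|f\|_s$ is the maximum of the supremum norms of $f,Df,\dots,D^{\underline s}f$ on $\R^d$ and the $(s-\underline s)$-H\"older constant of $D^{\underline s}f$. In particular, $\|f\|_1$ is the larger of $\sup|f|$ and the Lipschitz constant. Let $\cF$ be the set of fields with $\|f\|_s\le L$ under which $X$ and every $A_i$ are positively invariant.

\begin{assumption}[Known smoothness]\label{ass:smooth}
The field $f$ in Equation~\eqref{eq:flow} belongs to $\cF$. For every $x$, each coordinate of $\nabla_x\ell(Z,x)+f(x)$, with $Z\sim\cD(x)$, is sub-Gaussian with variance proxy $1$.
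\end{assumption}

Only the field near $X$ matters, since the learner can multiply the observed gradients by a smooth cutoff. If $\nabla_x\ell$ is $\beta$-Lipschitz in each argument and $\cD(\cdot)$ is $\eps$-sensitive in Wasserstein distance, then $f$ is $\beta(1+\eps)$-Lipschitz. This is the case $s=1$, and $\eps$ may be large. We call $f$ \textbf{strictly trapping} if it points strictly inward on $\partial X$ and on every $\partial A_i$.

Write $\ph_t$ for the flow of $f$. The \textbf{regions of attraction} and the \textbf{boundary} are
\[
B_i=\{x\in X:\ph_t(x)\in A_i\text{ for some }t\ge0\},
\qquad
\Sigma=X\setminus\textstyle\bigcup_iB_i .
\]
The $B_i$ are disjoint and relatively open in $X$, and $\Sigma$ is nonempty, compact and positively invariant. For $U\subseteq X$, put $U^r=\{x\in X:\dist(x,U)<r\}$. We write $B(z,r)$ for a closed ball.

A learner repeatedly chooses a decision $x$ and receives a fresh sample from $\cD(x)$. It is \textbf{nonadaptive} if its decisions are chosen, possibly at random, before any sample is seen. It then assigns labels in $\{1,\dots,M\}$ to a measurable subset of $X$. The label $i$ is correct at $x$ if $x\in B_i$. The output has \textbf{resolution $\eta$} if every point of $X\setminus\Sigma^\eta$ is labeled correctly. A learner is \textbf{$\delta$-sound} if, on every problem satisfying Assumption~\ref{ass:smooth}, all of its labels are correct with probability at least $1-\delta$. Throughout, $0<\delta\le1/4$.

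An \textbf{$r$-chain} is a sequence $(y_k)_{k\ge0}$ in $X$ with $|y_{k+1}-\ph_1(y_k)|\le r$. A point $x\in B_i$ is \textbf{$r$-robust} if every $r$-chain starting at $x$ lies in $A_i$ for all large $k$. Let $U_r$ be the set of points of $X$ that are not $r$-robust, so that $\Sigma\subseteq U_r$.

Samples will be spent on \textbf{flow boxes}
\[
Q_\theta(z,h)=\{\ph_t(y):|t|\le\theta,\ |y-z|\le h\},\qquad Q(z,h)=Q_1(z,h).
\]
A set of points is \textbf{$h$-separated} if their boxes $Q(z,h)$ are pairwise disjoint. Let $N(U,h)$ be the largest size of an $h$-separated subset of $U$. It is nonincreasing in $h$. Since $\ph_t$ is $e^{L|t|}$-Lipschitz,
\begin{equation}\label{eq:meet}
Q(z,h)\cap Q(z',h)\ne\emptyset\ \Longrightarrow\ z'\in Q_2(z,Kh),\qquad K:=1+e^{2L}.
\end{equation}

The letters $c,C$ denote positive constants that may change from line to line. In this section and the next they depend only on $d,s,L$ and on parameters declared fixed. Later they may also depend on the reference field and the chambers. They never depend on $\eta,r,h$ or $\delta$.

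\begin{proposition}[Packing flow boxes]\label{prop:pack}
Fix $a,\theta\ge1$. For $f\in\cF$ and $0<\eta\le h\le1$:
\begin{enumerate}
\item[(a)] $N(Q_\theta(z,ah),h)\le C$ for every $z$.
\item[(b)] $N(U^{ah},h)\le C\,N(U,h)$ for every $U\subseteq X$.
\item[(c)] Every finite $h$-separated set has a subset, of proportion at least $c$, whose boxes $Q_\theta(z,ah)$ are disjoint.
\item[(d)] $N(B(z,h)\cap X,\eta)\ge c\,(h/\eta)^{d-1}$ for every $z\in X$.
\end{enumerate}
\end{proposition}

\begin{proof}
The speed $|f(\ph_t(z))|$ is within a factor $e^{L|t|}$ of $|f(z)|$, and $|\ph_t(z)-z|\ge t|f(z)|/2$ for $0\le t\le1/(4L)$. So the arc $\ph_{[-\theta,\theta]}(z)$ has length and diameter comparable to $|f(z)|$. The box $Q_\theta(z,ah)$ lies between the $ch$- and $Ch$-neighborhoods of this arc. Hence
\begin{equation}\label{eq:vol}
\vol Q_\theta(z,ah)\asymp h^{d-1}(h+|f(z)|),
\qquad
h+|f(x)|\asymp h+|f(z)|\ \text{ for }x\in Q_\theta(z,ah).
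\end{equation}
For $x\in Q_\theta(z,ah)$, the box $Q(x,h)$ lies in $Q_{\theta+1}(z,Ch)$ and fills a fixed fraction of its volume. This gives (a).

For (b), take a maximal $h$-separated subset of $U$. By \eqref{eq:meet}, its boxes $Q_2(z,Ch)$ cover $U^{ah}$, and (a) applies to each of them. For (c), if $Q_\theta(z,ah)$ meets $Q_\theta(z',ah)$ then $z'\in Q_{2\theta}(z,Ch)$. By (a) each point conflicts with at most $C$ others, and we select greedily.

For (d), note that $B(z,h)\cap X$ contains a ball $B(z',h/2)$. Take a maximal $\eta$-separated subset of $B(z,h)\cap X$. Its boxes $Q_3(x,K\eta)$ cover $Q(z',h/2)$, and each has volume at most $C\eta^{d-1}(h+|f(z)|)$. Now compare with \eqref{eq:vol}.
\end{proof}

\subsection{EXAMPLES}

\subsubsection{Squared error and Gaussian distributions}

Let $\ell(z,x)=\frac12|z-x|^2$ and $\cD(x)=\cN(x+f(x),I)$. Then the field in Equation~\eqref{eq:flow} is $f$. We call this the \textbf{Gaussian problem with field $f$}. Every field in $\cF$ thus arises from a strongly convex loss, and all our lower bounds are proved for these problems. If a learner makes decisions $x_1,\dots,x_n$, the chain rule shows that the laws of its observations under two fields satisfy
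\begin{equation}\label{eq:kl}
\mathrm{KL}(P_f\,\|\,P_g)=\tfrac12\,\E_f\sum_{k=1}^n|f(x_k)-g(x_k)|^2 .
\end{equation}

\subsubsection{Perturbations of performative risk minimization}

Let $R(x_1,x_2)=\E_{Z\sim\cD(x_2)}[\ell(Z,x_1)]$ and $PR(x)=R(x,x)$. \citet{Dong23} decompose the field as $f(x)=-\nabla PR(x)+\nabla_{x_2}R(x,x)$. A generic gradient field is Morse--Smale without cycles \citep{Smale61}, and this property is open in the $C^1$ topology \citep{Palis69}. So the RGD flow has it whenever $PR$ is generic, $-\nabla PR$ points strictly inward on $\partial X$, and the second term is small in $C^1$. Theorem~\ref{th:main} concerns flows with this property.

\section{ANALYSIS OF THE LABELING ALGORITHM}\label{sec:alg}

The algorithm gathers data only by restarting the update in Equation~\eqref{eq:rgd}. A \textbf{probe} from $x$ runs $n$ steps with $\tau=3/n$ and, again from $x$, runs $n$ steps with $\tau=-3/n$. Linear interpolation gives a curve $\xi:[-3,3]\to\R^d$ with $\xi(0)=x$.

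\begin{proposition}[Accuracy of a probe]\label{prop:probe}
Let $r,\delta'\in(0,1)$. If $n\ge Cr^{-2}\log(2/\delta')$, then $\sup_{|t|\le3}|\xi(t)-\ph_t(x)|\le r$ with probability at least $1-\delta'$.
\end{proposition}

\begin{proof}
Consider either direction. Let $e_k=x_k-\ph_{k\tau}(x)$, and let $w_k$ be the centered gradient noise. The local Euler error is at most $C\tau^2$, so
\[
|e_k|\le L|\tau|\sum_{j<k}|e_j|+\max_{m\le n}\Big|\tau\sum_{j<m}w_j\Big|+\frac Cn .
\]
By the maximal inequality for sub-Gaussian martingales, the middle term is at most $C\sqrt{\log(2/\delta')/n}$ with probability at least $1-\delta'/2$. The discrete Gr\"onwall inequality bounds $\max_k|e_k|$, and interpolation adds at most $C/n$.
\end{proof}

A bounded number of probes determines the flow on a whole box of radius $h=r^{1/s}$. Fix nodes $a_1=0,a_2,\dots,a_p$ in the unit ball on which polynomials of degree at most $\underline s$ interpolate uniquely, with Lagrange basis $\lambda_1,\dots,\lambda_p$. A \textbf{patch} at $z$ runs a probe $\xi_l$ of accuracy $r$ from each point $z+ha_l$, and forms
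\[
\Psi_t(y)=\sum_{l=1}^p\lambda_l\Big(\frac{y-z}h\Big)\,\xi_l(t),\qquad |t|\le3,\quad|y-z|\le Kh .
\]

\begin{proposition}[Accuracy of a patch]\label{prop:patch}
If its probes have accuracy $r$, then $|\Psi_t(y)-\ph_t(y)|\le C_0r$ on this domain, where $C_0$ depends only on $d,s,L$.
\end{proposition}

\begin{proof}
By the variational equations and Gr\"onwall's inequality, $\|\ph_t-\id\|_s\le C$ for $|t|\le3$. On $B(z,Kh)$, the map $\ph_t$ is therefore within $Ch^s=Cr$ of its Taylor polynomial of degree $\underline s$. Interpolation reproduces this polynomial, and $\sum_l|\lambda_l|\le C$ on $B(0,K)$.
\end{proof}

We say that the patch \textbf{covers} $x$ if $|\Psi_t(y)-x|\le C_0r$ for some $|t|\le2$ and $|y-z|\le Kh$. We then pick such a pair and set $\widehat\ph(x)=\Psi_{t+1}(y)$. A patch always covers its center. If its probes are accurate, it covers all of $Q_2(z,Kh)$, and at every covered point
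\begin{equation}\label{eq:phihat}
|\widehat\ph(x)-\ph_1(x)|\le(2e^L+1)C_0r .
\end{equation}
Put $C_1=(2e^L+1)C_0+e^L\sqrt d$ and $C_2=2C_1+\sqrt d$.

The algorithm runs in stages $j=1,2,\dots$, with $r=r_j=2^{-j}$ and $h=r^{1/s}$. The \textbf{cells} of stage $j$ are the nonempty intersections of $X$ with half-open dyadic cubes of side $r$. They inherit the labels of earlier stages. Each stage has three steps.
\begin{enumerate}
\item Give the label $i$ to every unlabeled cell contained in $A_i$. In each remaining unlabeled cell $\kappa$, choose a point $x_\kappa$.
\item While some $x_\kappa$ is not covered by a patch of this stage, place a patch at it. Run each probe with failure probability $c\delta r^{d+1}$.
\item Draw an edge from each unlabeled cell $\kappa$ to every cell within distance $C_1r$ of $\widehat\ph(x_\kappa)$. Give $\kappa$ the label $i$ if every maximal walk from $\kappa$ is finite and ends at a cell that had the label $i$ before this step.
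\end{enumerate}
Let $W_j$ be the set left unlabeled after stage $j$, with $W_0=X$.

\begin{theorem}[Soundness and cost]\label{th:alg}
Under Assumption~\ref{ass:smooth}, with probability at least $1-\delta$, the following hold for all $j\ge1$.
\begin{itemize}
\item Every label is correct, and $W_j\subseteq U_{C_2r_j}$.
\item Stage $j$ uses at most $C\,N(W_{j-1},r_j^{1/s})\,r_j^{-2}\log\frac1{r_j\delta}$ samples.
\end{itemize}
\end{theorem}

\begin{proof}
Stage $j$ places at most one patch per cell, so it runs at most $Cr_j^{-d}$ probes. For a small enough $c$ in Step 2, a union bound shows that all probes of all stages are accurate with probability at least $1-\delta$. We work on this event.

By \eqref{eq:meet}, a point whose box meets the box of an earlier center is already covered. The centers of stage $j$ therefore form an $h$-separated subset of $W_{j-1}$. Proposition~\ref{prop:probe} gives the sample bound.

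By \eqref{eq:phihat}, $|\ph_1(x)-\widehat\ph(x_\kappa)|\le C_1r$ for every $x$ in an unlabeled cell $\kappa$. So the cells containing $x,\ph_1(x),\ph_2(x),\dots$ form a walk until a labeled cell is reached. If $\kappa$ receives the label $i$, this walk ends in a cell labeled $i$, which lies in $B_i$ by induction. Thus $x\in B_i$.

Conversely, if there is an edge from $\kappa$ to $\kappa'$, then $|y'-\ph_1(y)|\le C_2r$ for all $y\in\kappa$ and $y'\in\kappa'$. Suppose an unlabeled cell $\kappa$ contains a $C_2r$-robust point $x\in B_i$. Every unlabeled cell contains a point outside $A_i$, so an infinite walk from $\kappa$ would give a $C_2r$-chain from $x$ that stays outside $A_i$ after time $0$. Hence every maximal walk is finite. It ends in a labeled cell, since each unlabeled cell has an outgoing edge. If that label is $i'$, choose a point in each cell of the walk, starting with $x$, and continue along the true orbit. This chain eventually lies in $A_{i'}$, so $i'=i$. Therefore $\kappa$ is labeled.
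\end{proof}

To turn this into a rate, we need the points that are not robust to lie near $\Sigma$. This follows when chains stay close to true trajectories.

\begin{proposition}[Shadowing gives a linear margin]\label{prop:margin}
Let $f\in\cF$ be strictly trapping. Suppose there are $r_0,K_0>0$ such that, for each $r$-chain $(y_k)$ with $r\le r_0$, there are a point $y$ and times $t_0=0$, $t_k\to\infty$ with $|y_k-\ph_{t_k}(y)|\le K_0r$ for all $k$. Then
\begin{equation}\label{eq:margin}
U_r\subseteq\Sigma^{Cr}\qquad\text{for all }r>0 .
\end{equation}
\end{proposition}

\begin{proof}
By enlarging $C$, we may assume that $r$ is small. Let $(y_k)$ be an $r$-chain from $x\in B_i$, where $\dist(x,\Sigma)\ge Cr$. The point $y$ is within $K_0r$ of $X$. By strict trapping, its trajectory is in $X$ after time $O(r)$, at a point within $O(r)$ of $x$. For large $C$, this point lies in $\{x\}^{Cr}$. That set is convex and disjoint from $\Sigma$, so it lies in $B_i$. Thus $\ph_t(y)$ eventually lies in $\ph_1(\overline{A_i})$, a compact subset of $A_i$. For small $r$, it follows that $y_k\in A_i$ for all large $k$.
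\end{proof}

Suppose that \eqref{eq:margin} holds. Since $r\le r^{1/s}$, Proposition~\ref{prop:pack}(b) gives $N(W_{j-1},r_j^{1/s})\le CN(\Sigma,r_j^{1/s})$. Summing over stages, with probability at least $1-\delta$ the algorithm stopped at scale $r$ leaves unlabeled only points of $\Sigma^{Cr}$ and uses at most
\begin{equation}\label{eq:upper}
C\,N(\Sigma,r^{1/s})\;r^{-2}\log\frac1{r\delta}
\end{equation}
samples.

\section{ANALYSIS OF THE SAMPLE COMPLEXITY}\label{sec:rates}

We first treat flows in which every trajectory converges to an equilibrium.

\begin{assumption}[Morse--Smale flow without cycles]\label{ass:ms}
The field $f_0$ is $C^1$, compactly supported and strictly trapping, and $\|f_0\|_s<L$. Its nonwandering set in $X$ consists of finitely many hyperbolic equilibria, whose stable and unstable manifolds meet transversally. It has exactly $M$ sinks in $X$. Each $A_i$ contains one of them, and $\overline{A_i}$ lies in the basin of that sink.
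\end{assumption}

We measure minimax risk on the neighborhood
\[
\cU=\{g\in\cF:\|g-f_0\|_1\le\eps_0\},
\]
where $\eps_0>0$ is any sufficiently small constant. We write $\Sigma(g)$ and $B_i(g)$ when the field needs to be named. The next proposition says that, up to logarithms, the boundary is no harder to cover than a smooth $(d-2)$-parameter family of arcs.

\begin{proposition}[Size of the boundary]\label{prop:geom}
Under Assumption~\ref{ass:ms}, the following hold uniformly over $g\in\cU$, for all small $h$.
\begin{enumerate}
\item[(a)] The margin condition \eqref{eq:margin} holds.
\item[(b)] $\Sigma(g)$ is covered by $h^{-(d-1)}\log^C(1/h)$ balls of radius $h$.
\item[(c)] $N(\Sigma(g),h)\le h^{-(d-2)}\log^C(1/h)$, with boxes defined by the flow of $g$.
\end{enumerate}
\end{proposition}

\begin{proof}
This is proved in Appendix~\ref{app:geom}.
\end{proof}

For the lower bounds, we move the boundary inside chosen flow boxes and nowhere else. We do this by a change of coordinates, which works even if trajectories return to the boxes.

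\begin{proposition}[Moving the boundary]\label{prop:bend}
Let $f\in\cF$ be strictly trapping with $\|f\|_s<L$. There is $c_0>0$ such that the following holds for all small $h$. Let $z_1,\dots,z_m\in\Sigma$ have disjoint boxes $S_l=Q_3(z_l,Kh)$, and let $v_1,\dots,v_m\in\R^d$ satisfy $|v_l|\le c_0h^s$. Then there are a field $g\in\cF$ and a homeomorphism $\chi$ of $\R^d$, with $2$-Lipschitz inverse, such that:
\begin{enumerate}
\item[(a)] $\chi(x)=x+v_l$ on $Q(z_l,h)$.
\item[(b)] If $x$ and $\chi(x)$ lie in $X$, then $x\in B_i(f)$ if and only if $\chi(x)\in B_i(g)$.
\item[(c)] $g=f$ outside $\bigcup_lS_l$. On $S_l$, the field $g$ does not depend on the vectors other than $v_l$, and $|g-f|\le C|v_l|$.
\end{enumerate}
If $f$ is $C^1$ and compactly supported, $\|g-f\|_1$ can be made arbitrarily small by decreasing $c_0$.
\end{proposition}

\begin{proof}
By mollifying an indicator function, choose a smooth $\beta_l:\R^d\to[0,1]$ that equals $1$ on $Q_2(z_l,h)$, vanishes at distance $h$ or more from this set, and satisfies $|D^j\beta_l|\le C_jh^{-j}$. Let $\omega$ be a smooth probability density supported in $[-1,1]$, and define
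\[
b_l(x)=\int\beta_l(\ph_t(x))\,\omega(t)\,dt,
\qquad
\dot b_l(x)=-\int\beta_l(\ph_t(x))\,\omega'(t)\,dt .
\]
Then $\frac d{dt}b_l(\ph_t(x))=\dot b_l(\ph_t(x))$. Both functions vanish outside $S_l$, are bounded by $C$, and have $\|\cdot\|_s\le Ch^{-s}$. In particular, differentiating along the flow costs neither a derivative nor a factor $1/h$. Also $b_l=1$ on $Q(z_l,h)$.

Set $\chi=\id+\sum_lb_lv_l$. The boxes are disjoint, so $\|\chi-\id\|_s\le Cc_0$. For small $c_0$, $\chi$ is invertible with $2$-Lipschitz inverse, and $\|\chi^{-1}-\id\|_s\le Cc_0$. Each map $\id+b_lv_l$ is a bijection that fixes the complement of $S_l$, so $\chi(S_l)=S_l$. Define
\[
g=\Big(f+\sum_l\dot b_lv_l\Big)\circ\chi^{-1}.
\]
Properties (a) and (c) are immediate. The chain rule gives $\|g\|_s\le(1+Cc_0)(\|f\|_s+Cc_0)$, which is at most $L$ for small $c_0$. For small $h$, $g$ is strictly trapping, so $g\in\cF$.

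By construction, $\chi$ maps trajectories of $f$ to trajectories of $g$. The compact set $\ph_{[-3,3]}(\Sigma)$ is disjoint from every $\overline{A_i}$, so $\chi$ is the identity on the chambers for small $h$. This proves (b). The last claim follows from $\|\chi^{-1}-\id\|_1\le Cc_0$, the bound $\|\sum_l\dot b_lv_l\|_1\le Cc_0$, and the uniform continuity of $Df$.
\end{proof}

\begin{theorem}[Minimax sample complexity]\label{th:main}
Let $f_0$ satisfy Assumption~\ref{ass:ms}. For all small $\eta>0$:
\begin{enumerate}
\item[(a)] On every problem satisfying Assumption~\ref{ass:smooth} with field in $\cU$, with probability at least $1-\delta$, the algorithm of Section~\ref{sec:alg} reaches resolution $\eta$, with no wrong labels and unlabeled volume at most $\eta$, within
\[
\eta^{-2-(d-2)/s}\,\log^C(1/\eta)\,\log(1/\delta)
\]
samples.
\item[(b)] Take any learner, sound or not, that uses at most $c\,\eta^{-2-(d-2)/s}$ samples. There is a Gaussian problem with field $g\in\cU$ on which, with probability at least $1/7$, the points of $X\setminus\Sigma(g)^\eta$ that it fails to label correctly have volume at least $\eta$.
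\item[(c)] A nonadaptive learner can reach resolution $\eta$ on all the problems in (a), with probability at least $1-\delta$, using $C\eta^{-2-d/s}\log\frac1{\eta\delta}$ samples. Every nonadaptive learner that uses at most $c\,\eta^{-2-d/s}$ samples fails to do so, with probability at least $1/7$, on some Gaussian problem with field in $\cU$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:geom}(a,b), the set left unlabeled at scale $r$ lies in $\Sigma^{Cr}$ and has volume at most $r\log^C(1/r)$. Stop at a dyadic scale $r\asymp\eta/\log^{C'}(1/\eta)$, with $C'$ large. Then \eqref{eq:upper} and Proposition~\ref{prop:geom}(c) give (a). Parts (b) and (c) are proved in Appendix~\ref{app:main}.
\end{proof}

Parts (a) and (b) give the same exponent whether error is measured by distance to the boundary or by the chance of mislabeling a random initialization. They also show that soundness costs only logarithmic factors. The lower bound in (c) comes from the saddles. The flow is at rest there, so noise does not average out along it, and a nonadaptive learner does not know where to concentrate its samples.

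\subsection{Cycles and fractal boundaries}

With strong feedback, the RGD flow can have cycles or chaotic sets. Call a $C^1$ field \textbf{structurally stable} if its restriction to a neighborhood of $X$ extends to a structurally stable field on the sphere $\R^d\cup\{\infty\}$. This includes every Morse--Smale field on $X$ that points strictly inward, since one can add a source at infinity.

We use the following theorem \citep{Pilyugin97,Palmer12}. A structurally stable flow on a closed manifold has constants $r_0,K_0$ with this property. If $r\le r_0$ and $y(\cdot)$ satisfies $\dist(y(u+t),\ph_t(y(u)))\le r$ for all $u\in\R$ and $t\in[0,1]$, then there are a point $y$ and an increasing homeomorphism $\vartheta$ of $\R$ with $\dist(y(t),\ph_{\vartheta(t)}(y))\le K_0r$ for all $t$.

An $r$-chain gives such a function, with $Cr$ in place of $r$: set $y(k+t)=\ph_t(y_k)$ for $0\le t<1$, and follow the orbit of $y_0$ at negative times. By Proposition~\ref{prop:margin}, the bound \eqref{eq:upper} therefore holds for every structurally stable, strictly trapping field in $\cF$.

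Define the \textbf{transverse dimension} of the boundary by
\[
\alpha=\limsup_{h\to0}\frac{\log N(\Sigma,h)}{\log(1/h)} .
\]
If $\Sigma$ contains no equilibrium, then \eqref{eq:vol} and positive invariance show that $\alpha+1$ is the upper box dimension of $\Sigma$.

Fix $\delta$. Let $n_f(\eta)$ be the least $n$ such that some $\delta$-sound learner, on the Gaussian problem with field $f$, reaches resolution $\eta$ within $n$ samples with probability at least $1-\delta$. This learner may be designed for the particular field $f$.

\begin{theorem}[The optimal exponent]\label{th:fractal}
Let $f\in\cF$ be structurally stable and strictly trapping, with $\|f\|_s<L$ and $\alpha<d-1$. Then
\[
\limsup_{\eta\to0}\frac{\log n_f(\eta)}{\log(1/\eta)}=2+\frac\alpha s ,
\]
and the algorithm of Section~\ref{sec:alg} attains this exponent. If the limit defining $\alpha$ exists, so does this one.
\end{theorem}

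\begin{proof}
The upper bound is \eqref{eq:upper}. For the lower bound, fix $s'>s$ and then a small $\eps>0$. Take a small $h$ with $N(\Sigma,h)\ge h^{-\alpha+\eps}$, and put $\eta=h^{s'}$. Proposition~\ref{prop:pack}(c) gives at least $ch^{-\alpha+\eps}$ points $z\in\Sigma$ with disjoint boxes $Q_3(z,2Kh)$.

Call such a point crowded if $B(z,h)\cap X\subseteq\Sigma^\eta$. By Proposition~\ref{prop:pack}(d), each crowded point contributes $c(h/\eta)^{d-1}$ points to one $\eta$-separated subset of $\Sigma^\eta$. By Proposition~\ref{prop:pack}(b), the number of crowded points is at most
\[
C(\eta/h)^{d-1}N(\Sigma,\eta)\le C\,h^{-\alpha+(s'-1)(d-1-\alpha)-s'\eps}.
\]
Since $\alpha<d-1$, this is less than half of the points when $\eps$ and $h$ are small.

Let $z$ be a point that is not crowded. By continuity, some $x\in B(z,h)\cap X$ has $\dist(x,\Sigma)=\eta$. Let $z'\in\Sigma$ be nearest to $x$, so that $|z'-z|\le2h$. Apply Proposition~\ref{prop:bend} at the single point $z$, with radius $2h$ and $v=x-z'$. This is allowed because $\eta\le c_0(2h)^s$ for small $h$. The resulting field $g$ has $x=\chi(z')\in\Sigma(g)$.

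Consider the event that the learner labels $x$ within $n=n_f(\eta)$ samples. It has probability at least $3/4$ under $f$, and at most $1/4$ under $g$ by soundness. By Pinsker's inequality and \eqref{eq:kl}, the expected number of the first $n$ decisions that fall in $Q_3(z,2Kh)$ is at least $c\eta^{-2}$ under $f$. These boxes are disjoint, so
\[
n_f(\eta)\ge c\,\eta^{-2}h^{-\alpha+\eps}=c\,\eta^{-2-(\alpha-\eps)/s'} .
\]
This holds along a sequence $h\to0$, and for all small $h$ if the limit defining $\alpha$ exists. Let $\eps\to0$ and then $s'\to s$.
\end{proof}

In the plane, Morse--Smale fields, with cycles allowed, are open and dense among $C^1$ fields that point strictly inward on $\partial X$ \citep{Peixoto62}. For all of them the rate is parametric.

\begin{corollary}\label{cor:plane}
Let $d=2$ and let Assumption~\ref{ass:smooth} hold. Suppose that $f$ is a strictly trapping Morse--Smale field, and that every sink and attracting cycle in $X$ lies in a chamber. Then, for every $s\ge1$, the algorithm reaches resolution $\eta\le1/2$ within $C\eta^{-2}\log\frac1\eta\,\log\frac1{\eta\delta}$ samples with probability at least $1-\delta$.
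\end{corollary}

\begin{proof}
The set $\Sigma$ consists of finitely many equilibria, repelling cycles and stable separatrices. In each time direction, a separatrix either leaves $X$ or converges exponentially fast to one of these equilibria or cycles. So $\Sigma$ lies within distance $h$ of $O(\log(1/h))$ arcs of unit duration. By Proposition~\ref{prop:pack}(a), $N(\Sigma,h)\le C\log(1/h)$. Now apply \eqref{eq:upper}.
\end{proof}

\section{CLOSING REMARKS}\label{sec:closing}

The regions of attraction of repeated gradient descent can be recovered and certified from samples, without a model of the distribution shift or a Lyapunov function. For the flows we considered, the cost is $\eta^{-2}$ samples for each flow box of radius $\eta^{1/s}$ needed to cover the boundary, and the resulting exponent cannot be improved.

Our results are for fixed dimension, and we have not optimized the logarithmic factors. We assumed that the chambers are known and that the learner may deploy any model it likes, and we did not count the loss incurred while it explores. For flows that are not structurally stable, Theorem~\ref{th:alg} still holds, but we do not know whether its cost is optimal. Theorem~\ref{th:main}(b) also shows that smoothness of a fixed order cannot remove the exponential dependence on $d$. Mapping the echo chambers of a large model will require further structure in the distribution shift.

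\appendix

\section{PROOF OF PROPOSITION~\ref{prop:geom}}\label{app:geom}

Let $F$ and $G$ be the time-one maps of $f_0$ and of $g\in\cU$. Let $E$ be the set of equilibria of $f_0$ in $X$. We regard forward orbits as elements of $\ell^\infty=\ell^\infty(\mathbb N;\R^d)$, with the supremum norm $\|\cdot\|$.

Fix a concentric closed ball $X'$ slightly larger than $X$, such that $\langle f_0(x),x\rangle<0$ on a neighborhood of the closure of $X'\setminus X$. In Steps 2--5, all sequences lie in the interior of $X'$ once the parameters are small.

After a modification outside a neighborhood of $X'$ that adds a source at infinity, $F$ is a Morse--Smale diffeomorphism of the sphere. It is therefore structurally stable \citep{PalisSmale70} and has the Lipschitz shadowing property \citep{Pilyugin99}. This gives $r_0,K_0>0$ such that:
\begin{quote}
(S) Every sequence $(y_k)$ in $X'$ with $|y_{k+1}-F(y_k)|\le r\le r_0$ is within $K_0r$ of an orbit of $F$ in $\ell^\infty$.
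\end{quote}

\paragraph{Step 1: A linear estimate.}
For an $F$-orbit $z$ starting in the interior of $X'$, define $D_z:\ell^\infty\to\ell^\infty$ by $(D_zv)_k=v_{k+1}-DF(z_k)v_k$. With $K_1=2K_0$, we claim that
\begin{equation}\label{eq:onto}
\text{every }w\in\ell^\infty\text{ equals }D_zv\text{ for some }v\text{ with }\|v\|\le K_1\|w\| .
\end{equation}
The argument is that of \citet{Pilyugin10}. Let $\|w\|=1$ and fix $m$. Put $u_0=0$ and $u_{k+1}=DF(z_k)u_k+w_k$ for $k<m$. For small $t>0$, the sequence $(z_k+tu_k)_{k\le m}$, continued by iterating $F$, has errors at most $2t$. By (S), it is within $2K_0t$ of an orbit $z^t$.

The quotients $(z^t_k-z_k)/t$, for $k\le m$, are bounded. Along a subsequence $t\to0$ they converge to vectors $p_k$ with $p_{k+1}=DF(z_k)p_k$ and $|u_k-p_k|\le2K_0$. So $v=u-p$ solves the first $m$ equations with the required bound. A diagonal limit as $m\to\infty$ proves \eqref{eq:onto}.

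\paragraph{Choice of constants.}
Fix a small $\zeta\le1/(2(d+1)K_1)$. Since $Df_0$ is uniformly continuous, Gr\"onwall's inequality shows that $DF$ is uniformly continuous and that $\|G-F\|_1\to0$ uniformly on $\cU$ as $\eps_0\to0$. We can thus choose $\eps>0$, and then $\eps_0$ much smaller than $\eps$, so that
\begin{equation}\label{eq:lin}
|G(y)-G(x)-DF(z)(y-x)|\le\zeta|y-x|\qquad\text{for all }z\text{ and all }x,y\in B(z,\eps).
\end{equation}
We take $\eps$ small compared with the distances between the points of $E$ and from $E$ to $\partial X$. By the Lipschitz inverse function theorem, $g$ has an equilibrium $q_g\in B(q,\eps/8)$ for each $q\in E$. Also $|g|\ge c$ at all points of $X$ at distance at least $\eps/4$ from $E$.

We use two consequences of hyperbolicity, valid for small $\zeta$. First, if a $G$-orbit lies in $B(q,\eps)$ at times $k-m,\dots,k+m$, then
\begin{equation}\label{eq:hyp}
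|x_k-q_g|\le Ce^{-cm}.
\end{equation}
Indeed, split $x_k-q_g$ into its stable and unstable parts, in a norm adapted to $DF(q)$. By \eqref{eq:lin}, if the unstable part is larger, it stays larger and grows geometrically in forward time. Otherwise the same holds for the stable part in backward time.

Second, suppose an $F$-orbit $z$ eventually stays in $B(q,\eps)$, where $q$ is not a sink. The same argument gives an unbounded solution of $v_{k+1}=DF(z_k)v_k$. Hence
\begin{equation}\label{eq:ker}
\dim\ker D_z\le d-1 .
\end{equation}

\paragraph{Step 2: Shadowing for $G$.}
Let $y$ be an $r$-chain of $g$, with $r$ small. By (S), it is within $\eps/2$ of an $F$-orbit $z$. Put $H(x)_k=x_{k+1}-G(x_k)$. By \eqref{eq:lin}, $H-D_z$ is $\zeta$-Lipschitz on the $\eps$-ball about $z$ in $\ell^\infty$.

Starting from $x=y$, repeatedly replace $x$ by $x-v$, where $D_zv=H(x)$ and $\|v\|\le K_1\|H(x)\|$. Each step at least halves $\|H(x)\|$, and the total displacement is at most $2K_1r\le\eps/2$. The iterates converge to a $G$-orbit within $2K_1r$ of $y$. The fields in $\cU$ are uniformly strictly trapping, so Proposition~\ref{prop:margin} gives part (a) with a uniform constant.

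\paragraph{Step 3: Time spent away from equilibria.}
The points of $X'$ at distance at least $\eps/8$ from $E$ form a compact set of wandering points. It is covered by finitely many open sets, each of which an $F$-orbit visits a bounded number of times.

Call an index $k$ of a $G$-orbit \emph{exceptional} if $\dist(x_k,E)>\eps/4$. By (S), each $G$-orbit is within $\eps/8$ of an $F$-orbit, so it has at most $C$ exceptional indices. The remaining indices form at most $C+1$ runs, each spent near a single equilibrium. By \eqref{eq:hyp}, for small $h$,
\begin{equation}\label{eq:time}
\#\{k:\ |x_k-q_g|>h\text{ for all }q\in E\}\le C\log(1/h).
\end{equation}

\paragraph{Step 4: Counting orbits.}
Let $T\ge0$ be an integer bounded by a fixed multiple of $\log(1/h)$. We claim that if $P\subseteq\Sigma(g)$ and $\max_{0\le k\le T}|G^k(x)-G^k(y)|\ge h$ for all distinct $x,y\in P$, then
\begin{equation}\label{eq:count}
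|P|\le h^{-(d-1)}\log^C(1/h).
\end{equation}

Let $x\in P$. By \eqref{eq:time}, there is an index $m$ between $T$ and $T'=T+C\log(1/h)$ at which $G^m(x)$ is within $h/(8K_1e^L)$ of some $q_g$. Here $q$ is not a sink, because $x\in\Sigma(g)$. By Step 2, the chain
\[
x,\ G(x),\ \dots,\ G^m(x),\ q_g,\ q_g,\ \dots
\]
is within $h/4$ of a $G$-orbit $\tilde x$. For distinct $x,y\in P$ we have $\|\tilde x-\tilde y\|\ge h/2$. All exceptional indices of $\tilde x$ are at most $T'$.

Fix a finite partition of $X'$ into sets of diameter at most $\eps/2$. The \emph{type} of $\tilde x$ records its exceptional indices, the set of the partition that it occupies at each of them, and the equilibrium it is near during each run. There are at most $(CT')^C$ types, and two orbits of the same type are within $\eps/2$ in $\ell^\infty$. It remains to show that each type has at most $Ch^{-(d-1)}$ members.

Apply (S) to one member. This gives an $F$-orbit $z$ within $\eps/8$ of it, and so within $\eps$ of all members. The orbit $z$ eventually stays in $B(q,\eps)$ for some $q$ that is not a sink. By \eqref{eq:ker}, $V=\ker D_z$ has dimension at most $d-1$.

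Let $u$ be the difference of two members. By \eqref{eq:lin}, $\|D_zu\|\le\zeta\|u\|$. By \eqref{eq:onto}, $u$ is within $K_1\zeta\|u\|$ of $V$. Auerbach's lemma gives a linear projection $\Pi:\ell^\infty\to V$ of norm at most $d$, and then
\[
\|u-\Pi u\|\le(d+1)K_1\zeta\|u\|\le\tfrac12\|u\| .
\]
The points $\Pi(\tilde x-z)$ are therefore at mutual distances at least $h/4$. They lie in a ball of radius $d\eps$ in the normed space $V$, so there are at most $Ch^{-(d-1)}$ of them. This proves \eqref{eq:count}, and the case $T=0$ gives part (b).

\paragraph{Step 5: Removing the flow direction.}
In this step $\ph_t$ is the flow of $g$. Let $Z\subseteq\Sigma(g)$ be $h$-separated. At most one of its points lies within $h$ of each $q_g$, and we discard these.

For each remaining $z$, there is an integer $m$ with $|m|\le T:=\lceil C\log(1/h)\rceil$ such that $G^m(z)\in\Sigma(g)$ and $\dist(G^m(z),E)>\eps/4$. If $\dist(z,E)>\eps/4$, take $m=0$. Otherwise $z\in B(q,\eps/4)$ for some $q$, and by \eqref{eq:hyp} its orbit leaves this ball within $T$ steps in one of the two time directions. The first point outside the ball is within $C\eps$ of $q$, so it lies in $X$ and is far from the other equilibria. It lies in $\Sigma(g)$ because it shares a trajectory with $z$.

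A subset $Z'$, containing at least a fraction $1/(2T+1)$ of the remaining points, shares one value of $m$. Let $m_-=\min(m,0)$. For a small constant $c'>0$, consider the points
\[
\ph_{jh}(G^{m_-}(z))\in\Sigma(g),\qquad z\in Z',\quad j=0,1,\dots,\lfloor c'/h\rfloor .
\]
Two of them with the same $z$ are at least $ch$ apart after $m-m_-$ steps, because $|g(G^m(z))|\ge c$. Two with different $z$ are at least $e^{-L}h$ apart after $-m_-$ steps, because the boxes $Q(z,h)$ are disjoint and $Q(z,h)$ contains $B(\ph_{jh}(z),e^{-L}h)$. Applying \eqref{eq:count} at scale $ch$ gives
\[
|Z'|\cdot c'/h\le Ch^{-(d-1)}\log^C(1/h).
\]
This proves part (c). \qed

\section{PROOF OF THEOREM~\ref{th:main}, PARTS (b) AND (c)}\label{app:main}

\paragraph{A saddle between two regions.}
By transversality, the dimension of the unstable manifold strictly decreases along any trajectory joining two equilibria of $f_0$. So if an equilibrium $q$ has a one-dimensional unstable manifold, both of its branches converge to sinks. A point near $q$ that is off the local stable manifold follows one of the two branches, according to its side, and converges to the corresponding sink.

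For some such $q$, the two sinks differ. Suppose otherwise. Assign to the stable manifold of each such $q$ the common sink of its branches, and assign to each $B_i$ its own sink. This function is locally constant on the interior of $X$ with the stable manifolds of codimension at least two removed. The removed set has zero $(d-1)$-dimensional measure, so what remains is connected. This contradicts $M\ge2$.

Fix such a saddle $q$. After renumbering, $\Sigma(f_0)$ is a $C^1$ hypersurface near $q$, with $B_1$ on one side and $B_2$ on the other.

Put $a=C_3\eta$, with $C_3\ge8$ large, and define $h$ by $a=c_0h^s$. We take $c_0\le e^{-L}/3$, and small enough that Proposition~\ref{prop:bend} changes the field by at most $\eps_0/2$ in $\|\cdot\|_1$.

\paragraph{Part (b).}
Choose a point $z_0\ne q$ on the hypersurface, which is possible because $d\ge2$. Let $\nu$ be the unit normal at $z_0$ that points into $B_1$. In a small ball about $z_0$, the set $\Sigma(f_0)$ is a graph over $\nu^\perp$ of slope at most $1$, with $B_1$ above and $B_2$ below.

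Let $\Delta\subset\Sigma(f_0)$ be a small $(d-2)$-dimensional disc through $z_0$, transverse to $f_0$ within the hypersurface. For $d=2$, it is the point $z_0$. The orbit of $z_0$ is neither constant nor periodic, so $(t,y)\mapsto\ph_t(y)$ is a bi-Lipschitz embedding of $[-3,3]\times\Delta$ when $\Delta$ is small. We can therefore choose $m\ge ch^{-(d-2)}$ points $z_l$ in the inner half of $\Delta$ whose boxes $S_l=Q_3(z_l,Kh)$ are disjoint.

For $\sigma\in\{\pm1\}^m$, let $g_\sigma\in\cU$ and $\chi_\sigma$ be given by Proposition~\ref{prop:bend} with $v_l=\sigma_la\nu$. For a small constant $t_0>0$, set
\[
Y_l=\{\ph_t(y)+u\nu:\ y\in\Delta,\ |y-z_l|\le h/2,\ |t|\le t_0,\ |u|\le a/2\}.
\]
Then $\vol Y_l\ge c\,ah^{d-2}$. Since $3a/2\le e^{-L}h/2$, the sets $Y_l$ and $Y_l\pm a\nu$ lie in $Q(z_l,h)$. In particular, the $Y_l$ are disjoint.

Each $x\in Y_l$ equals $\chi_\sigma(x-\sigma_la\nu)$. The ball of radius $a/4$ about $x-\sigma_la\nu$ lies in $B_2(f_0)$ if $\sigma_l=1$, and in $B_1(f_0)$ if $\sigma_l=-1$. Hence $Y_l$ lies in $B_2(g_\sigma)$ or $B_1(g_\sigma)$ respectively, at distance at least $a/8\ge\eta$ from $\Sigma(g_\sigma)$.

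Given the output of a learner that uses at most $n$ samples, set $\hat\sigma_l=1$ if more than half of $Y_l$, by volume, has the label $2$. Otherwise set $\hat\sigma_l=-1$. If $\hat\sigma_l\ne\sigma_l$, then at least half of $Y_l$ is not labeled correctly.

Let $\sigma^l$ be $\sigma$ with coordinate $l$ flipped. The fields $g_\sigma$ and $g_{\sigma^l}$ differ only on $S_l$, and there by at most $Ca$. Write $P_\sigma$ for the law of the observations under $g_\sigma$. Since the $S_l$ are disjoint, \eqref{eq:kl} gives
\[
\sum_{l=1}^m\mathrm{KL}(P_\sigma\,\|\,P_{\sigma^l})\le Ca^2n\qquad\text{for every }\sigma .
\]
Suppose that $n\le cm/a^2$. By the inequalities of Pinsker and Jensen, the total variation distance between $P_\sigma$ and $P_{\sigma^l}$, averaged over $\sigma$ and $l$, is at most $1/2$. For uniformly random $\sigma$, the expected fraction of indices with $\hat\sigma_l\ne\sigma_l$ is then at least $1/4$.

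So for some $\sigma$, this fraction is at least $1/8$ with probability at least $1/7$. On that event, the learner fails on a subset of $\bigcup_lY_l$ of volume at least $c\,m\,ah^{d-2}\ge ca$. This is at least $\eta$ when $C_3$ is large. Finally, $m/a^2\ge c\,\eta^{-2-(d-2)/s}$, which proves (b).

\paragraph{Part (c), lower bound.}
Let $\mu(S)$ be the expected number of decisions of a nonadaptive learner that fall in $S$. This measure does not depend on the field, and it has mass at most $n$.

For $u$ in a small fixed ball about the origin, the translate $f_u=f_0(\cdot-u)$ is strictly trapping and satisfies $\|f_u-f_0\|_1\le\eps_0/2$. Near its saddle $z=q+u$, its regions of attraction are the translates of those of $f_0$. The constants in Proposition~\ref{prop:bend} are uniform in $u$.

Since $z$ is an equilibrium of $f_u$, the box $Q_3(z,Kh)$ lies in $B(z,e^{3L}Kh)$. Averaging over $u$ gives a translate for which $\mu(Q_3(z,Kh))\le Cnh^d$.

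Now let $\nu$ be the unit normal to $\Sigma(f_u)$ at $z$ that points into $B_1$. Apply Proposition~\ref{prop:bend} to $f_u$ at the single point $z$ with $v=\pm a\nu$, obtaining $g_\pm\in\cU$. As before, $z\in B_2(g_+)$ and $z\in B_1(g_-)$, and in both cases $z$ is at distance at least $\eta$ from the boundary. By \eqref{eq:kl},
\[
\mathrm{KL}(P_{g_+}\,\|\,P_{g_-})\le Ca^2nh^d .
\]
This is at most $1/2$ if $n\le c\,\eta^{-2-d/s}$. By Pinsker's inequality, the learner then fails to label $z$ correctly with probability at least $1/4$ under one of the two fields.

\paragraph{Part (c), upper bound.}
Take a dyadic $r$ comparable to a small multiple of $\eta$, and now let $h=r^{1/s}$. Cover $X$ by $Ch^{-d}$ balls $B(z,h)$. At each node $z+ha_l$, average $Cr^{-2}\log\frac1{r\delta}$ samples of $-\nabla_x\ell$. With probability at least $1-\delta$, every average is within $r$ of the true field. Interpolation as in Proposition~\ref{prop:patch} then gives an estimate of the field with error at most $Cr$ on $X$.

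Choose any member of $\cF$ within $Cr$ of this estimate on $X$. By Gr\"onwall's inequality, its time-one map is within $Cr$ of the true one on $X$. Use it as $\widehat\ph$ in Steps 1 and 3 of the algorithm, at the single scale $r$ and with $C_1$ enlarged. The proof of Theorem~\ref{th:alg} shows that all labels are correct and that only points of $U_{Cr}$ remain unlabeled. By Proposition~\ref{prop:geom}(a), these lie in $\Sigma^\eta$. The total number of samples is at most $C\eta^{-2-d/s}\log\frac1{\eta\delta}$. \qed

\end{document}
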